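# Counting Exits Suffices for the Surrounding-Error Bound in Offline Behavior Distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lei, Cheng and Tao explain the value of state diversity in offline behavior distillation through a performance guarantee: a policy with pivotal error $\epsilon$ and surrounding error $\epsilon_\mu$ has return within $(\epsilon_\mu T+3)\epsilon TR_{\max}$ of the expert's. Their proof combines two recursions for the distance between state distributions. In this paper, we give a proof with no recursion, which counts how often the learner exits the expert's support. It improves the constant $3$ to $2$, and the improved bound is attained. The hypothesis of the theorem also needs a correction. Its statement displays a reward-weighted assumption, while its proof uses a stronger pointwise one. We show by a three-state example that the statement is **false** under the displayed assumption alone. We prove it in full under the pointwise assumption, and more generally under three weighted inequalities, one of which is the displayed assumption. None of the three can be dropped.

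## 1 Introduction

Offline behavior distillation (OBD) replaces a large offline reinforcement learning (RL) dataset by a small synthetic one, on which a policy is trained by behavioral cloning [2]. Such a policy imitates the expert imperfectly and may reach states that the expert never visits. Lei, Cheng and Tao [1] therefore study two errors. The *pivotal error* $\epsilon$ measures disagreement with the expert on the expert's states. The *surrounding error* $\epsilon_\mu$ measures failure to return to those states. Their main theorem [1, Theorem 2] asserts that, under an assumption on the state distributions, the expert $\pi^*$ and the learner $\hat\pi$ satisfy

$$
|J(\pi^*)-J(\hat\pi)|\le(\epsilon_\mu T+3)\,\epsilon TR_{\max}. \tag{1}
$$

In this paper, we simplify the proof of (1). The argument in [1], which is the only one we know of, tracks the $\ell_1$ distance between the two state distributions from step to step. We replace this tracking by one observation: *the learner cannot be outside the expert's support without having exited it*. The expected number of exits therefore bounds the probability of being outside at every step. A single comparison inequality then handles both the exits and the rewards.

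Two different conditions are called "Assumption 1" in [1]. One is displayed before the theorem. The other appears in Remark 1 there and is the one invoked in the proof. No proof can establish (1) under the first alone, as we show in Section 4. Under the second, we prove the whole theorem: the bound is two-sided, both policies may be stochastic, rewards may have either sign, and the expert need not be optimal.

The contributions are as follows:

- We give a short, self-contained proof of (1) under the hypothesis used in the original proof, with $2$ in place of $3$ (Theorem 1). The resulting bound is sharp (Proposition 2).
- We refute (1) under the displayed assumption (Proposition 1), and repair that assumption by adding two inequalities of the same form (Corollary 1).

## 2 Related Works

**Compounding Error.** Ross and Bagnell [3] obtain the classical $O(\epsilon T^2)$ bound for behavioral cloning by conditioning on whether the learner has yet made a mistake. Rajaraman et al. [4] similarly use the event that a trajectory has left the demonstrated states. Our bound on the probability of being outside the expert's support is a union bound in this tradition. Spencer et al. [5] obtain a guarantee linear in $T$ when the expert's advantage function and the learner-to-expert density ratio are bounded. The first step of our proof is the same kind of change of measure, with ratio $1$ and restricted to the expert's support.

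**Recovery and State Diversity.** Yue et al. [6] show, for deterministic dynamics, that data leading back to expert states can improve offline imitation. The closest work is [1], to which the two errors, the pointwise assumption and the form of (1) are due. We also keep two ideas from its proof. A visit to a surrounding state is classified by the preceding state, and an exit is charged to a disagreement in actions.

## 3 Preliminaries

**Reinforcement Learning.** Consider an episodic Markov decision process (MDP) $\langle\mathcal S,\mathcal A,\mathcal T,r,T,d^1\rangle$ with transition kernel $\mathcal T$, horizon $T$ and initial distribution $d^1$. As in the analysis of [1], states and actions are discrete. Rewards satisfy $|r|\le R$, where $R=R_{\max}>0$, and the return is $J(\pi)=\mathbb E_\pi\sum_{t=1}^T r(s_t,a_t)$.

We write $\mathbb P^*,\mathbb E^*$ and $\hat{\mathbb P},\hat{\mathbb E}$ for probabilities and expectations under $\pi^*$ and $\hat\pi$. The corresponding laws of $s_t$ are $d_t^*$ and $\hat d_t$. The following notions come from [1].

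**Definition 1 (Pivotal and surrounding states).** The pivotal set is $\mathcal S_e=\{s: d^*_t(s)>0\text{ for some }t\le T\}$. The surrounding set is $\mathcal S_\mu=\mathcal S\setminus\mathcal S_e$.

**Definition 2 (Pivotal error).** The pivotal error is $\mathcal E_e=\frac1T\sum_{t=1}^T\epsilon_t$, where

$$
\epsilon_t=\sum_s d_t^*(s)\sum_a|\hat\pi(a|s)-\pi^*(a|s)|.
$$

**Definition 3 (Surrounding error).** Let

$$
p_t=\hat{\mathbb P}(s_t\in\mathcal S_\mu),\qquad q_t=\hat{\mathbb P}(s_{t+1}\in\mathcal S_\mu\mid s_t\in\mathcal S_\mu),
$$

with $q_t=0$ when $p_t=0$. The surrounding error is $\mathcal E_\mu=\frac1T\sum_{t<T}q_t$.

In [1], the surrounding error is defined in words as an average probability. Definition 3 is the time average that the proof there uses. Appendix B shows that our theorem and counterexample also hold under other averaging conventions, and with time-dependent pivotal sets.

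## 4 Is the Displayed Assumption Enough?

The statement of (1) in [1] refers to the following condition.

**Assumption 1 (Displayed in [1]).** For every $t\le T$,

$$
\sum_{s\in\mathcal S_e}\big(d_t^*(s)-\hat d_t(s)\big)\big(R-\mathbb E_{a\sim\hat\pi(\cdot|s)}[r(s,a)]\big)\ge0.
$$

This condition does not limit visits to pivotal states of maximal reward. A learner may return to such a state many times and repeat a mistake that the pivotal error counts only once.

**Proposition 1.** *For every even $T$, there is a deterministic three-state MDP, with a deterministic optimal expert and a deterministic learner, in which Assumption 1 holds and*

$$
\mathcal E_e=2/T,\qquad \mathcal E_\mu=0,\qquad J(\pi^*)-J(\hat\pi)=TR/2.
$$

*For these errors the right side of (1) is $6R$, so (1) fails for every even $T\ge14$.*

*Proof.* Take states $x,y,z$, actions $0,1$, and initial state $x$. The transitions and rewards are:

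| State | Next state under $0$ | Next state under $1$ | Reward |
|:-:|:-:|:-:|:-:|
| $x$ | $z$ | $y$ | $R$ |
| $y$ | $x$ | $x$ | $0$ |
| $z$ | $z$ | $z$ | $R$ |

The expert always plays $0$. It follows $x,z,z,\dots$ and earns the maximal return $TR$. The learner plays $1$ at $x$ and $0$ elsewhere. It follows $x,y,x,y,\dots$ and earns $TR/2$.

The reward equals $R$ on $\mathcal S_e=\{x,z\}$, so every summand in Assumption 1 is zero. The policies differ only at $x$, which the expert visits once, so $\mathcal E_e=2/T$. The only surrounding state is $y$, and it always leads to $x$, so $\mathcal E_\mu=0$. ∎

The gap in this example is $\epsilon T^2R/4$. Thus *under Assumption 1 alone, errors can compound quadratically even when the surrounding error is zero*.

## 5 Theoretical Analysis

In this section, we prove the bound under the hypothesis on which the original proof rests. We then show that the bound is sharp and extract a weaker hypothesis from our proof.

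**Assumption 2 (Used in the proof in [1]).** For every $t\le T$ and $s\in\mathcal S_e$, we have $\hat d_t(s)\le d_t^*(s)$.

**Remark 1.** This is the stronger condition of [1, Remark 1]. The proof of [1, Theorem 2] invokes it, under the name Assumption 1, to remove the absolute values in $\sum_{s\in\mathcal S_e}|d_t^*(s)-\hat d_t(s)|$. We therefore assume nothing beyond what that proof uses.

**Theorem 1 (Main Theorem).** *If $\mathcal E_e\le\epsilon$, $\mathcal E_\mu\le\epsilon_\mu$ and Assumption 2 holds, then*

$$
|J(\pi^*)-J(\hat\pi)|\le(\epsilon_\mu T+2)\,\epsilon TR.
$$

*In particular, (1) holds.*

*Proof.* For every $f:\mathcal S\times\mathcal A\to[0,1]$ and $t\le T$,

$$
\hat{\mathbb E}\big[f(s_t,a_t)\mathbf 1\{s_t\in\mathcal S_e\}\big]
\le\sum_{s,a}d_t^*(s)\hat\pi(a|s)f(s,a)
\le\mathbb E^*[f(s_t,a_t)]+\frac{\epsilon_t}{2}. \tag{2}
$$

The first inequality follows from Assumption 2. The second holds because, at each state, $\sum_a(\hat\pi-\pi^*)f\le\sum_a(\hat\pi-\pi^*)_+=\frac12\sum_a|\hat\pi-\pi^*|$.

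Call a step $t<T$ an *exit* if $s_t\in\mathcal S_e$ and $s_{t+1}\in\mathcal S_\mu$. Let $\kappa$ be the learner's expected number of exits. Apply (2) to $f_{\rm out}(s,a)=\mathcal T(\mathcal S_\mu|s,a)$. The left side is the probability of an exit at $t$, and the expert's term is $\mathbb P^*(s_{t+1}\in\mathcal S_\mu)=0$. Summing over $t<T$ gives $\kappa\le\epsilon T/2$.

Both policies start from $d^1$, so the learner starts in $\mathcal S_e$. It can be in $\mathcal S_\mu$ only after an exit, and hence $p_t\le\kappa$ for every $t$. Each visit to $\mathcal S_\mu$ is reached either by an exit or by a step from $\mathcal S_\mu$, so

$$
\sum_{t=1}^Tp_t=\kappa+\sum_{t<T}q_tp_t\le(1+\epsilon_\mu T)\,\kappa. \tag{3}
$$

Finally, apply (2) to $f_\pm=(R\pm r)/(2R)$. Removing the indicator increases the left side by at most $p_t$. Summing over $t$, for each choice of sign, gives

$$
\pm\frac{J(\hat\pi)-J(\pi^*)}{2R}\le\frac{\epsilon T}{2}+\sum_{t=1}^Tp_t\le(\epsilon_\mu T+2)\frac{\epsilon T}{2}.\qquad∎
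$$

**Sharpness.** One mistake can lose reward at the step where it is made, at the first surrounding state, and at $\epsilon_\mu T$ further surrounding states. These losses can all occur together, as we verify in Appendix A.1.

**Proposition 2.** *For all integers $0\le k\le T-2$ and every $\delta\in(0,1]$, there is an instance satisfying Assumption 2 in which Theorem 1 holds with equality for $\epsilon=\mathcal E_e=2\delta/T$ and $\epsilon_\mu=\mathcal E_\mu=k/T$.*

**Role of the Assumption.** The proof uses Assumption 2 only for the first inequality in (2). For a given $f$, that inequality is exactly the condition

$$
\mathrm C(f):\qquad\sum_{s\in\mathcal S_e}\big(d_t^*(s)-\hat d_t(s)\big)\,\mathbb E_{a\sim\hat\pi(\cdot|s)}[f(s,a)]\ge0\quad\text{for all }t\le T.
$$

Assumption 1 is $\mathrm C(f_-)$. It supplies one of the three comparisons in the proof, and adding the other two repairs it.

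**Corollary 1.** *Theorem 1 remains true if Assumption 2 is replaced by Assumption 1 together with $\mathrm C(f_{\rm out})$ and $\mathrm C(f_+)$. If $J(\pi^*)\ge J(\hat\pi)$, then $\mathrm C(f_+)$ is not needed. In general, no two of the three conditions imply (1).*

The proof is in Appendix A.2.

## 6 Discussion and Limitation

**Discussion.** The proof in [1] has five stages:

1. Split each reward difference into an action term and a state-distribution term.
2. Propagate $\|d_t^*-\hat d_t\|_1$ through the transition kernel and solve the resulting recursion. This is the core of the classical quadratic bound, proved in the appendix of [1].
3. Identify this distance with $2p_t$.
4. Derive a second recursion for the distance.
5. Substitute the solution of the first recursion into the second and bound a double sum, treating the first two steps separately.

The proof of Theorem 1 never estimates a distance between state distributions. The observation $p_t\le\kappa$ replaces stage 2, and stage 3 is unnecessary. The count (3) replaces stages 4 and 5, while the separate arguments for rewards and exits become instances of (2). No induction or outside result is used.

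**Limitations.** Assumption 2 is restrictive. It forbids a recovering learner from occupying any pivotal state with greater probability than the expert at the same step. Corollary 1 relaxes this, but its conditions still depend on the learner's state distribution. Proposition 1 shows that the two errors alone cannot give a bound of the form (1). Our analysis does not address the experiments or the distillation algorithm of [1].

## 7 Conclusion

In this paper, we derive the surrounding-error bound from one comparison inequality and a count of exits. The argument gives the sharp bound $(\epsilon_\mu T+2)\epsilon TR_{\max}$ under the pointwise assumption used in the original proof. It also explains why the displayed reward-weighted assumption is insufficient: that assumption controls neither repeated exits nor a learner that outperforms the expert.

## Appendix A: Proofs

### A.1 Proof of Proposition 2

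Take states $x,z,y_0,\dots,y_k$, with initial state $x$. At $x$, action $0$ earns $R$ and leads to $z$, while action $1$ earns $-R$ and leads to $y_0$. Under either action, the other transitions are

$$
y_0\to y_1\to\dots\to y_k\to z\to z,
$$

with reward $-R$ at each $y_i$ and $R$ at $z$. The expert always plays $0$. The learner plays $1$ at $x$ with probability $\delta$, and otherwise agrees with the expert.

Here $\mathcal S_e=\{x,z\}$. The state distributions agree at $t=1$. For $t\ge2$ we have $\hat d_t(x)=0$ and $d_t^*(z)=1$, so Assumption 2 holds.

The only nonzero $\epsilon_t$ is $\epsilon_1=2\delta$. Also, $q_t=1$ for $2\le t\le k+1$, and $q_t=0$ otherwise. Thus $T\mathcal E_e=2\delta$ and $T\mathcal E_\mu=k$. With probability $\delta$, the learner loses $2R$ at each of the first $k+2\le T$ steps, and it loses nothing else. Hence

$$
J(\pi^*)-J(\hat\pi)=2\delta(k+2)R=(\epsilon_\mu T+2)\,\epsilon TR.\qquad∎
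$$

### A.2 Proof of Corollary 1

The proof of Theorem 1 applies (2) only to $f_{\rm out}$, $f_-$ and $f_+$. It uses $f_+$ only to bound $J(\hat\pi)-J(\pi^*)$ from above. This proves the first two assertions. For the last, we omit each condition in turn.

*Omitting $\mathrm C(f_{\rm out})$.* In Proposition 1, $f_-=0$ and $f_+=1$ on $\mathcal S_e$. The sums in $\mathrm C(f_-)$ and $\mathrm C(f_+)$ are therefore $0$ and $p_t$. Both conditions hold, and (1) fails.

*Omitting $\mathrm C(f_+)$.* Take states $x,u,v$ with respective rewards $0,R,-R$. From the initial state $x$, one action leads to $u$ and the other to $v$. Both $u$ and $v$ are absorbing. The expert chooses uniformly at $x$, the learner always moves to $u$, and the policies agree elsewhere.

Let $T\ge5$. All states are pivotal, so $f_{\rm out}=0$ and $\mathcal E_\mu=0$, while $\mathcal E_e=1/T$. The sum in $\mathrm C(f_-)$ is $0$ at $t=1$ and $1/2$ afterwards. Thus $\mathrm C(f_{\rm out})$ and $\mathrm C(f_-)$ hold. However, $J(\hat\pi)-J(\pi^*)=(T-1)R$ exceeds the value $3R$ given by (1).

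*Omitting $\mathrm C(f_-)$.* Negate the rewards in the preceding example. This exchanges $f_+$ and $f_-$ and preserves the absolute gap. ∎

## Appendix B: Other Readings of the Definitions

**Averaging the surrounding error.** One could divide $\sum_{t<T}q_t$ by $T-1$, average only over steps with $p_t>0$, or include a term for step $T$. None of these changes decreases $\mathcal E_\mu$, so Theorem 1 still applies.

One could instead weight step $t$ by $p_t$. The hypothesis then gives

$$
\sum_{t<T}q_tp_t\le\epsilon_\mu\sum_{t\le T}p_t\le\epsilon_\mu T\kappa,
$$

which is all that (3) needs. In Proposition 1, no surrounding state ever leads to a surrounding state, so each of these averages is zero.

**Time-dependent pivotal sets.** In places, [1] writes $\mathcal S_e^t$ and $\mathcal S_\mu^t$. Suppose these denote the support of $d_t^*$ and its complement, and use them at step $t$ in the definitions and assumptions. The proof of Theorem 1 is then unchanged, with $f_{\rm out}(s,a)=\mathcal T(\mathcal S_\mu^{t+1}|s,a)$ at step $t$.

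Assumption 1 remains insufficient under this reading. In Proposition 1, let action $0$ at $x$ lead to $x$ or $z$ with probability $1/2$ each. Then $d_t^*(x)=2^{1-t}$, so $x$ is pivotal at every step and $y$ at none. As before, Assumption 1 holds with equality, $\mathcal E_\mu=0$, and the gap is $TR/2$. Now $T\mathcal E_e=2\sum_{t\le T}2^{1-t}<4$, so the right side of (1) is less than $12R$. Hence (1) fails for every even $T\ge24$.

## References

[1] S. Lei, Z. Cheng, and D. Tao, "State diversity matters in offline behavior distillation," arXiv:2512.06692, 2025.

[2] S. Lei, S. Zhang, and D. Tao, "Offline behavior distillation," in *Advances in Neural Information Processing Systems*, vol. 37, 2024.

[3] S. Ross and D. Bagnell, "Efficient reductions for imitation learning," in *International Conference on Artificial Intelligence and Statistics*, 2010, pp. 661–668.

[4] N. Rajaraman, L. F. Yang, J. Jiao, and K. Ramchandran, "Toward the fundamental limits of imitation learning," in *Advances in Neural Information Processing Systems*, vol. 33, 2020. arXiv:2009.05990.

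[5] J. Spencer, S. Choudhury, A. Venkatraman, B. Ziebart, and J. A. Bagnell, "Feedback in imitation learning: The three regimes of covariate shift," arXiv:2102.02872, 2021.

[6] S. Yue, J. Liu, X. Hua, J. Ren, S. Lin, J. Zhang, and Y. Zhang, "How to leverage diverse demonstrations in offline imitation learning," in *International Conference on Machine Learning*, 2024. arXiv:2405.17476.
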